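# Polynomial Inapproximability of Committee Polyhedral Separability of Sets in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum affine separating committee problem is known to be NP-hard for sets in general position in every fixed dimension $n>1$. We show that it is NP-hard to approximate within a factor $m^{c}$, already in the plane, where $m$ is the number of points and $c>0$ is an absolute constant. We also show that it is NP-hard to find a committee of $O(\mathrm{opt}^{2-840/n})$ members. The latter bound is sharp up to the constant 840: a committee of $\mathrm{opt}^{2-2/(n+1)}$ members, up to a logarithmic factor, can be found in polynomial time. The reductions and the algorithm are deterministic.

**Keywords:** committees, polyhedral separability, hardness of approximation, expanders, discrepancy.

## 1. Introduction

The minimum affine separating committee (MASC) problem asks for the smallest number of linear classifiers whose simple majority vote is correct on a given sample. Khachay and Poberii (2009) proved it NP-hard even when the dimension $n>1$ is fixed and the $m$ sample points are in general position. This version is denoted by MASC-GP($n$). They left its approximation threshold open.

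Later the problem was shown to be Max-SNP-hard (Poberii, 2010), which excludes some constant ratio greater than one. Boosting gave the ratio $O((m\ln m/n)^{1/2})$ (Mazurov and Khachai, 2013; Khachay, 2015). To our knowledge these are the best published bounds. The $\Omega(\log\log\log m)$ bound of Khachai (2008) needs unbounded dimension, so even a constant ratio had not been ruled out for MASC-GP($n$).

Let opt be the size of a minimum committee. We obtain three results.

1. There is an absolute constant $c>0$ such that, for every fixed $n>1$, it is NP-hard to approximate MASC-GP($n$) within $m^c$ (Section 3.3).
2. It is NP-hard to find a committee of $O(\mathrm{opt}^{2-840/n})$ members (Section 3.4).
3. A committee of $O((\mathrm{opt}^2\log(2\,\mathrm{opt}))^{n/(n+1)})$ members can be found in polynomial time. The resulting ratio is $O(m^{1/2-1/(2n)}\sqrt{\log m})$ (Section 4).

The first two are the main results. The third is a short application of known discrepancy bounds, included to show that the second is nearly optimal.

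Several ideas come from earlier work. Replacing points of a line configuration by tiny labelled clusters is the method of Khachai (2008) and Khachay and Poberii (2009), which builds on Megiddo and Tamir (1982). Recovering a satisfying assignment from short, mutually consistent lists is a theme of hardness proofs for lattices and codes (Dinur et al., 2003; Hair and Sahai, 2026; arXiv:2612.12869). List recovery along a binary tree is used in group testing (Ngo et al., 2011). Charikar et al. (2011) amplified a hardness gap by a discrepancy lower bound. Our analytic estimates use the test-function method of geometric discrepancy (see Matoušek, 1999).

## 2. Definitions, Problems, and Known Results

Logarithms are binary. Constants in $O(\cdot)$ may depend on the dimension and on the fixed integer $t$ introduced below.

DEFINITION 1. Affine functions $f_1,\dots,f_q$, with repetitions allowed, form a *committee separating* finite sets $A,B\subset\mathbb R^n$ if more than $q/2$ of them are positive at each point of $A$ and more than $q/2$ are negative at each point of $B$. For $Z=A\cup B$, the least such $q$ is denoted by $\mathrm{opt}(Z)$.

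We call $\sum_i\operatorname{sgn}f_i$ the *vote* of the sequence. The vote of a separating committee is positive on $A$ and negative on $B$. The converse holds if no member vanishes on $Z$.

PROBLEM 1 (MASC-GP($n$)). Given disjoint finite sets $A,B\subset\mathbb Q^n$ such that any $n+1$ points of $Z=A\cup B$ are affinely independent, find a separating committee of $\mathrm{opt}(Z)$ members.

**Theorem 1** (Khachay and Poberii, 2009). *For every fixed $n>1$, MASC-GP($n$) is NP-hard. A separating committee of $O(m)$ members, where $m=|Z|$, can be found in polynomial time.*

We use two further published results.

PROPOSITION 1 (Guruswami et al., 2009, Theorem 3.3). Let $\mathbb F$ be a finite field, $E$ an irreducible polynomial of degree $N$ over it, and $h,t$ positive integers. For $s\in\mathbb F$ and a polynomial $f$ of degree less than $N$, put
$$F_s(f)=\big((f^{h^i}\bmod E)(s)\big)_{i=0}^{t-1}\in\mathbb F^t .$$
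Then every set $\mathcal X$ of at most $h^t$ such polynomials satisfies
$$\sum_{s\in\mathbb F}|F_s(\mathcal X)|\geqslant\big(|\mathbb F|-(N-1)(h-1)t\big)|\mathcal X|.$$

PROPOSITION 2 (Chazelle and Welzl, 1989; see also Matoušek, 1999, Chapter 5). Fix $n>1$. Let a set system on an even number $p$ of elements be given, in which any $k$ sets divide the elements into $O(k^n)$ classes. Then one can find in polynomial time a perfect matching of the elements such that every set separates $O(p^{1-1/n})$ pairs.

## 3. The MASC-GP($n$) Problem: Hardness of Approximation

Both reductions start from 3-SAT. They force a committee to describe nearly consistent local distributions on hash values of an assignment. A small committee can describe only distributions concentrated on short lists, and these yield a satisfying assignment. We begin with the two tools common to the reductions.

### 3.1. Passing to General Position

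DEFINITION 2. Fix spaces $\mathbb R^{k_1},\dots,\mathbb R^{k_b}$, called *blocks*. A *test* is an inequality
$$\varepsilon_1g_1(u_1)+\dots+\varepsilon_bg_b(u_b)>0,\qquad \varepsilon_i=\pm1,\quad u_i\in\mathbb Q^{k_i}.$$
A *solution of size $q$* of a finite system of tests consists of $q$ affine functions, each defined on one block, such that all tests hold when $g_i$ is the vote of the functions on block $i$. A *$\zeta$-shift* of the system moves each point used in each block by at most $\zeta$, in the same way in all tests.

PROPOSITION 3. Fix the blocks and $n\geqslant\sum_i(k_i+1)-1$. Given a system $\mathcal S$, a rational $\zeta\in(0,1)$, and an integer $Q$ in unary, one can construct in polynomial time an instance $Z$ of MASC-GP($n$) with $O(Q|\mathcal S|)$ points and the following properties.

(a) If $\mathcal S$ has a solution of size $q$ in which no function vanishes within distance $\zeta$ of a point used in its block, then $\mathrm{opt}(Z)\leqslant q$.

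(b) If $\mathrm{opt}(Z)\leqslant Q$, then some $\zeta$-shift of $\mathcal S$ has a solution of size at most $Q$.

*Proof.* We may assume $n+1=\sum_i(k_i+1)$. Otherwise add blocks of dimension zero and include every test twice, with all new signs $+1$ and with all new signs $-1$. The new terms cancel when the two tests are added.

Take $(n+b^2)Q+1$ rounds. For every round $r$ and every point $u$ used in block $i$, choose a copy $u^r$ within $\zeta/2$ of $u$, so that all copies in that block are in general position. Such perturbations can be found greedily among polynomially many points of a short arc of a moment curve.

Compute a rational $\beta\in(0,1)$ such that all vectors $(1,u^r)$ have norm at most $1/\beta$, and any $k_i+1$ of them from block $i$ form a matrix with least singular value at least $(k_i+1)\beta$. A nonzero linear form $\ell$ then satisfies $|\ell(1,u^r)|<\beta\|\ell\|$ for at most $k_i$ copies in block $i$.

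Put $D=4b/\beta^2$ and $\lambda_r=D^{2r}$. For each test and each round, define $z\in\mathbb Q^n$ by
$$(1,z)=\varepsilon_1\big(\varepsilon_1(1,u_1^r),\ \varepsilon_2\lambda_r(1,u_2^r),\ \dots,\ \varepsilon_b\lambda_r^{b-1}(1,u_b^r)\big).$$
Put $z$ into $A$ if $\varepsilon_1=1$, and into $B$ otherwise. Finally, move these points by at most $\beta\zeta/(8b)$ to make them distinct and in general position. All numbers have polynomial length.

1. After the move, part $i$ of $(1,z)$ is a positive multiple of $\varepsilon_1\varepsilon_i(1,u')$ with $\|u'-u_i\|\leqslant\zeta$. Regard each function of the solution as a linear form on the corresponding part. The vote at $z$ is then $\varepsilon_1$ times the left side of the test. This proves (a).

2. Write a nonzero committee member as a linear form $(\ell_1,\dots,\ell_b)$ in $(1,z)$, and put $N_i=\lambda_r^{i-1}\|\ell_i\|$. Call round $r$ bad for this member if two nonzero numbers $N_i,N_j$, $i\neq j$, have ratio in $(1/D,D)$, or if $|\ell_i(1,u^r)|<\beta\|\ell_i\|$ for some $i$ and $u$. At most $b^2+n$ rounds are bad for a member, so some round is bad for none.

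In that round, let $N_i$ be the largest of the numbers for a given member. At each point of the round, part $i$ contributes at least $\beta N_i$ in absolute value. The other parts together contribute at most $bN_i/(D\beta)=\beta N_i/4$, and the final move contributes at most $\beta N_i/8$. Thus the member has the sign of $\varepsilon_1\varepsilon_i\ell_i(1,u_i^r)$. Assigning the function $\ell_i(1,\cdot)$ to block $i$ proves (b). ∎

### 3.2. Local Distributions with Short Lists

Fix an integer $t\geqslant2$. Let $\Phi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses, where $N$ is a sufficiently large power of two. Put
$$h=N^{8t},\qquad K=h^t,\qquad \delta=N^{-5},\qquad |\mathbb F|=N^8h,\qquad \Sigma=\mathbb F^t .$$
Thus $|\Sigma|=hK$. The field and the polynomial $E$ of Proposition 1 can be constructed in deterministic polynomial time (Shoup, 1990).

Identify $x\in\mathbb F_2^N$ with the polynomial having coefficients $x_i$. Since $h$ is a power of two, the maps $F_s\colon\mathbb F_2^N\to\Sigma$ are additive. By Proposition 1,
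$$\sum_{s\in\mathbb F}|F_s(\mathcal X)|\geqslant(1-\delta)|\mathbb F||\mathcal X|\qquad(|\mathcal X|\leqslant K).\tag{1}$$
For a clause $C$, let $F_C(x)$ record the values of its variables, through a fixed additive embedding of $\mathbb F_2^3$ into $\Sigma$. An *index* is an element of $\mathbb F$ or a clause.

A *register* is a pair $(I,s)$, where $I$ is a dyadic interval of $[N]=\{1,\dots,N\}$ and $s$ is an index. There are fewer than $h^2$ registers. The *true value* of $(I,s)$ under $x$ is $F_s(x_I)$, where $x_I$ is $x$ with the coordinates outside $I$ set to zero.

DEFINITION 3. A *view* is a set of at most five registers. An assignment of values $Y_{I,s}\in\Sigma$ to a view is *admissible* if it obeys each of the following rules whose registers lie in the view.

* $Y_{I,s}=Y_{I',s}+Y_{I'',s}$, where $I',I''$ are the halves of $I$.
* $(Y_{\{i\},s},Y_{\{i\},s'})$ equals $(0,0)$ or $(F_s(\mathbf e_i),F_{s'}(\mathbf e_i))$. Here $\mathbf e_i$ is the $i$th unit vector, and $s=s'$ is allowed.
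* $Y_{[N],C}$ records values that satisfy the clause $C$.

The true values under a satisfying assignment are admissible on every view.

PROPOSITION 4. Suppose that every view $W$ has a probability distribution $\nu_W$ on its admissible assignments, and that:

(i) for $W'\subset W$, the marginal of $\nu_W$ on $W'$ is within total variation distance $\delta$ of $\nu_{W'}$;

(ii) every register $v$ has a list $L_v\subset\Sigma$ with $|L_v|\leqslant K/4$ and $\nu_{\{v\}}(L_v)\geqslant1-\delta$.

Then $\Phi$ is satisfiable.

*Proof.* Put $\epsilon_0=0$ and $\epsilon_{j+1}=8\epsilon_j+23\delta$. For each interval $I$ of length $2^j$, we find $s_I\in\mathbb F$ and a map $D_I\colon\Sigma\to\mathbb F_2^N$ such that
$$\Pr\big[Y_{I,s}\neq F_s(D_I(Y_{I,s_I}))\big]\leqslant\epsilon_j\quad\text{for every index }s.\tag{2}$$
The probability refers to the view $\{(I,s),(I,s_I)\}$.

For $I=\{i\}$, (1) gives $s_I$ with $F_{s_I}(\mathbf e_i)\neq0$. Let $D_I$ map $0$ to $0$ and all other values to $\mathbf e_i$. Then (2) holds by admissibility.

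Suppose that (2) holds with bound $\epsilon$ for the halves $I',I''$ of $I$. Put
$$U=\{(I',s_{I'}),(I'',s_{I''})\},\qquad X=D_{I'}(Y_{I',s_{I'}})+D_{I''}(Y_{I'',s_{I''}}).$$
In the view $U\cup\{(I',s),(I'',s),(I,s)\}$, additivity gives $\Pr[Y_{I,s}\neq F_s(X)]\leqslant2\epsilon+2\delta$. In the view $U\cup\{(I,s)\}$, this probability is therefore at most $2\epsilon+3\delta$. By (i) and (ii), in the view $U$ we have
$$\Pr[F_s(X)\notin L_{I,s}]\leqslant2\epsilon+6\delta .$$

Let $\mathcal X$ consist of those $x$ for which $F_s(x)\in L_{I,s}$ for at least half of all $s\in\mathbb F$. Markov's inequality gives $\Pr[X\notin\mathcal X]\leqslant4\epsilon+12\delta$. Also $|\mathcal X|<K$, since for a $K$-element subset of $\mathcal X$ the left side of (1) would be at most $(K/4+K/2)|\mathbb F|$.

Order $\mathcal X=\{x^1,x^2,\dots\}$ so that the probabilities $p_l=\Pr[X=x^l]$ do not increase. Let $c_l$ count those $s\in\mathbb F$ for which $x^l$ has the same image under $F_s$ as an earlier element. By (1), $c_1+\dots+c_l\leqslant\delta l|\mathbb F|$ for every $l$. Summation by parts gives $\sum_lp_lc_l\leqslant\delta|\mathbb F|$. Hence, for some $s_I$, the map $D_I$ returning the first preimage in $\mathcal X$ under $F_{s_I}$ (or zero if there is none) satisfies
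$$\Pr[D_I(F_{s_I}(X))\neq X]\leqslant4\epsilon+13\delta .$$

In the view $U\cup\{(I,s_I),(I,s)\}$, the event in (2) implies this last event, or $Y_{I,s_I}\neq F_{s_I}(X)$, or $Y_{I,s}\neq F_s(X)$. Its probability there is at most $(4\epsilon+14\delta)+2(2\epsilon+4\delta)$. One more use of (i) completes the induction.

For $I=[N]$, the bound in (2) is at most $4N^3\delta$. Draw $Y_{I,s_I}$ from its one-register distribution. The assignment $D_I(Y_{I,s_I})$ violates a given clause with probability at most $5N^3\delta$. It violates some clause with probability at most $5N^4\delta<1$. ∎

### 3.3. The Planar Case

Take $t=20$, so that $K=h^{20}$ and $|\Sigma|=h^{21}$. Identify $\Sigma$ with $\{1,\dots,h^{21/2}\}^2$ and put
$$\eta=h^{-17},\qquad H=3h^{23/2},\qquad \Pi=[0,1]\times[0,H],\qquad l_\sigma(x)=h(\sigma_1x+\sigma_2).$$
Let $\chi_\sigma$ be the indicator of the half-plane $y>l_\sigma(x)$.

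PROPOSITION 5. Let $g$ be a linear combination of at most $K/4$ indicators of half-planes, with coefficients of absolute value at most 12. Suppose that $\sum_\sigma|\mu_\sigma|\leqslant2$ and
$$\Big\|g-\sum_\sigma\mu_\sigma\chi_\sigma\Big\|_{L^2(\Pi)}=O(\eta\sqrt H).$$
Then there is $L\subset\Sigma$ with $|L|\leqslant K/4$ and $\sum_{\sigma\notin L}|\mu_\sigma|=O(h^{-3/4})$.

*Proof.* Fix a function $\Psi$ with $\Psi(0)=1$ that is the 50th derivative of a smooth function supported in $[-1,1]$. Fix a smooth $w$ supported in $[0,1]$ with integral 1. The functions
$$\psi_\sigma(x,y)=-\Psi'(y-l_\sigma(x))\,w(x)$$
are supported in $\Pi$. The integral of $\psi_\sigma$ over a half-plane with vertical boundary is zero. Over a half-plane with boundary $y=l_\sigma(x)+\alpha x+\beta$, it equals
$$\pm\int\Psi(\alpha x+\beta)w(x)\,dx .$$
In particular, $\langle\chi_\sigma,\psi_\sigma\rangle=1$.

If $\max(|\alpha|,|\beta|)\geqslant h/2$, this integral is $O(h^{-50})$. For $|\alpha|\geqslant h/4$ this follows by integrating by parts 50 times, and otherwise the integrand vanishes. The same argument, with the autocorrelation of $\Psi'$ in place of $\Psi$ and $w^2$ in place of $w$, gives $\langle\psi_\sigma,\psi_{\sigma'}\rangle=O(h^{-50})$ for $\sigma\neq\sigma'$. As $\|\psi_\sigma\|_2=O(1)$, the Gram matrix of the $\psi_\sigma$ has norm $O(1)$.

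For each half-plane of $g$, at most one $\sigma$ has $\max(|\alpha|,|\beta|)<h/2$. Let $L$ consist of these labels, and put $R=\sum_\sigma\mu_\sigma\chi_\sigma-g$. For $\sigma\notin L$ we have $\langle R,\psi_\sigma\rangle=\mu_\sigma+O(Kh^{-50})$. By the Cauchy–Schwarz inequality,
$$\sum_{\sigma\notin L}|\mu_\sigma|=O\big(\sqrt{|\Sigma|}\,\eta\sqrt H+|\Sigma|Kh^{-50}\big)=O(h^{-3/4}).\qquad∎$$

We now construct the instance in three steps.

**Linear conditions.** Divide $\Pi$ into closed squares of side $1/M$, where $M=K^5$. A *cell* is a square met by none of the lines $y=l_\sigma(x)$. Put $P_0=|\Sigma|^5$ and $P=P_0^3$. Introduce the following unknowns:

* an unknown $a$;
* $z_W(\sigma)$ for every view $W$ and admissible assignment $\sigma$ (the empty view has one unknown, $z_\emptyset$);
* $w^\varepsilon_{v,u}$ for every register $v$, cell $u$, and $\varepsilon=\pm1$.

For inadmissible $\sigma$, read $z_W(\sigma)$ as zero. Require
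$$3a>0,\qquad 2z_\emptyset-Pa>0,\qquad P_0a+z_W(\sigma)>0,\tag{3}$$
$$P_0a\pm\Big(z_{W'}(\sigma')-\sum_{\sigma|_{W'}=\sigma'}z_W(\sigma)\Big)>0\qquad(W'\subset W),\tag{4}$$
$$\eta Pa-Pw^\varepsilon_{v,u}-\varepsilon\sum_\sigma z_{\{v\}}(\sigma)\chi_\sigma(u)>0,\tag{5}$$
$$\varepsilon g_v(u)+w^\varepsilon_{v,u}>0 .\tag{6}$$
In (6), $g_v$ stands for a function on $\Pi$, which a committee will have to supply.

A satisfying assignment with true values $\sigma_W$ gives the *intended values*
$$a=16/\eta,\qquad z_W(\sigma)=Pa\cdot\mathbf 1[\sigma=\sigma_W],\qquad g_v=a\chi_{\sigma_v},\qquad w^\varepsilon_{v,u}=1-\varepsilon g_v(u).$$

Write each of (3)–(5) as $s_1+\dots+s_k>0$, where $k\geqslant3$ and every $s_j$ is an unknown or its negative. The intended value of the left side is at least $4k$. With $y_1=s_1$ and new unknowns $y_j$, replace the inequality by
$$y_{j-1}+s_j-y_j>0\quad(2\leqslant j\leqslant k-2),\qquad y_{k-2}+s_{k-1}+s_k>0 .$$
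Call all unknowns introduced so far *main*. Next, replace each three-term inequality $s+s'+s''>0$ by
$$s-\pi_1>0,\qquad s'-\pi_2>0,\qquad s''-\pi_3>0,\qquad \pi_1+\pi_2+\pi_3>0,\tag{7}$$
with three new *private* unknowns. The intended values extend to an integer solution: take $y_j=y_{j-1}+s_j-4$, $\pi_1=s-1$, $\pi_2=s'-1$, and $\pi_3=s''-1$.

From now on, a *condition* is one of the inequalities (6), (7). Let $T$ be their number. Let the integer $\Lambda=h^{O(1)}$ be an a priori bound on the sum of the absolute intended values of all main and private unknowns. Put
$$G=T\Lambda K,\qquad Q=\Lambda G^2K/32 .$$

**Guide lines and sites.** Every unknown receives $G^2$ *guide lines*. Every condition receives a set of *sites*, distributed among rounds $1,\dots,G$.

* A main unknown has vertical lines $x=\xi$ with $0<\xi<1$. For $w^\varepsilon_{v,u}$, the abscissas lie strictly between those of the vertical sides of $u$.
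* A condition $\pi_1+\pi_2+\pi_3>0$ has its own parameters $\alpha_i,\beta_j,\gamma_k$, where $1\leqslant i,j,k\leqslant G$. Its sites are $\alpha_i(1,1)+\beta_j(1,2)+\gamma_k(1,3)$, in round $i+j+k$ modulo $G$. The lines of $\pi_\nu$ are the $G^2$ lines of slope $\nu$ through these sites.
* The sites of a two-term condition in (7) are the crossings of the lines of its two unknowns. The crossing of lines number $i$ and $j$ is in round $i+j$ modulo $G$.
* Every register has $\Lambda G^2$ horizontal guide lines, $\Lambda G$ in each round. The sites of (6) are the crossings of the lines of $v$ with those of $w^\varepsilon_{v,u}$. Each is in the round of its horizontal line.

Choose the abscissas, heights, and parameters so that:

(G1) all guide lines are distinct, and each site lies only on its two or three defining lines;

(G2) three sites of one condition are collinear only if they lie on a guide line.

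Each requirement says that a polynomial of degree at most two in the parameters does not vanish. For (G1) these polynomials are clearly nonzero.

For (G2), write $[\alpha,\beta]$ for the $3\times3$ determinant with rows $(1,\alpha,\beta)$ taken at the three sites. For a three-term condition, the collinearity determinant is $[\alpha,\beta]+2[\alpha,\gamma]+[\beta,\gamma]$, and the summands have no common monomials. If three distinct sites are not on a guide line, then two of the indices $i,j,k$ both vary and do not split the triple into the same pair and singleton. The corresponding summand is nonzero. For the other conditions, a shear reduces the determinant to one such bracket, and the same argument applies.

There are polynomially many of these polynomials. The parameters can therefore be fixed one at a time, each from a polynomial set of rationals, keeping every polynomial nonzero.

A *batch* of round $r$ is either the set of all sites of round $r$ of one condition (7), or the set of all sites of one condition (6) on one horizontal line of round $r$. If an unknown occurs in the condition, each of its lines carries exactly a fraction $G^{-2}$ of the batch.

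**Tests.** Write each guide line as $\lambda=0$, where $\lambda=x-\xi$ or $\lambda=y-\nu x-y_0$ with $\nu\in\{0,1,2,3\}$. Assign a vector $d$ to each condition:

* $d=(0,1)$ for $\pi_1+\pi_2+\pi_3>0$;
* $d=(\varepsilon,\nu\varepsilon-1)$ for $\varepsilon z-\pi_\nu>0$, where $z$ is a main unknown;
* $d=(1,\varepsilon y_u)$ for (6), where $y_u$ is the ordinate of the centre of $u$.

For each line of an unknown occurring in the condition, $\nabla\lambda\cdot d$ equals the coefficient of that unknown.

Choose an integer $D\geqslant M$ of polynomial length with the following properties. All sites and vectors $d$ have norm at most $D$. Distinct sites are at least $1/D$ apart. Each site is at least $1/D$ from the guide lines not containing it. Each line of $w^\varepsilon_{v,u}$ is at least $1/D$ from the vertical sides of $u$. No line passes within $1/D$ of three noncollinear sites.

Put $\tau_r=D^{-10r}$ and $\zeta=\tau_GD^{-2}$. For each site $p$ of round $r$, put $p^\pm=p\pm\tau_rd$ and impose the tests
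$$g(p^+)>0,\qquad -g(p^-)>0$$
on the single block $\mathbb R^2$. Let $Z$ be the instance obtained from this system by Proposition 3.

**Theorem 2.** *For every fixed $n>1$, the instance $Z$ of MASC-GP($n$) is constructed in polynomial time. If $\Phi$ is satisfiable, then $\mathrm{opt}(Z)\leqslant68h^{19}\Lambda G^2$. Otherwise $\mathrm{opt}(Z)>h^{20}\Lambda G^2/32$.*

*Proof.* All counts and bit lengths above are $h^{O(1)}$, which gives the time bound.

1\. Let $\Phi$ be satisfiable, and put $\rho=1/(2D)$. For each line $\lambda=0$ of an unknown with intended value $z$, take $|z|$ copies of the four functions
$$\lambda,\qquad\lambda,\qquad\rho-\lambda,\qquad-\rho-\lambda,$$
each multiplied by $\operatorname{sgn}z$. Their vote is $2z\operatorname{sgn}\lambda$ where $|\lambda|<\rho$, and zero where $|\lambda|>\rho$.

For each horizontal line $\lambda=0$ of register $v$ and round $r$, take $a$ copies of
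$$\lambda-\tau_rl_{\sigma_v},\qquad\lambda+\tau_rl_{\sigma_v},\qquad\rho-\lambda,\qquad-\rho-\lambda .$$
Their vote at $p^\pm$ is $\pm2\varepsilon g_v(u)$ if $p$ is a site of (6) on this line. It is zero for all other sites.

By (G1), the total vote at $p^\pm$ is $\pm2$ times the left side of the condition of $p$. So all tests hold. By the choice of $D$, no function vanishes within $\zeta$ of a test point. The number of functions is at most $4\Lambda G^2+4ah^2\Lambda G^2\leqslant68h^{19}\Lambda G^2$, and Proposition 3(a) applies.

2\. Let $\mathrm{opt}(Z)\leqslant Q$. By Proposition 3(b), a $\zeta$-shift of the tests has a solution of size at most $Q$. From now on $p^\pm$ denote the shifted points. For a function $f$ of the solution, put
$$\Delta_f(p)=\tfrac12\big(\operatorname{sgn}f(p^+)-\operatorname{sgn}f(p^-)\big).$$
Votes are integers, so
$$\sum_f\Delta_f(p)\geqslant1\quad\text{at every site }p.\tag{8}$$

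Discard the constant functions and scale the others to have unit gradient. Say that $f$ *touches* $p$ if $|f(p)|\leqslant D^{-8}$. If it does not, then $\Delta_f(p)=0$. Say that $f$ *follows* a guide line if it touches two sites on it. All sites touched by $f$ are collinear. Hence a follower touches no site off its line. By (G2), a function following no line touches at most two sites of each condition.

Suppose that $f$ follows a line of an unknown. Its derivative along this line is at most $2D^{-7}$ in absolute value. So there is a sign $o$ such that, at every site $p$ of the line, $\nabla f\cdot d$ has sign $o\,c_p$ and absolute value in $[1/4,2]$. Here $c_p=\pm1$ is the coefficient of the unknown in the condition of $p$. For a site of round $r$, the difference $f(p^\pm)-f(p)$ therefore has sign $\pm o\,c_p$ and absolute value in $[\tau_r/5,3\tau_r]$.

Let $\omega$ be the maximum of $|f|$ over the sites of the line. At most one of these sites has $|f|<\omega D^{-3}$, since two such sites would force $\omega\leqslant\omega(D^{-3}+4D^{-1})$. Consequently:

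* if $\tau_r>5\omega$, then $\Delta_f(p)=o\,c_p$ at all sites of round $r$ on the line;
* if $\tau_r<\omega/(3D^3)$, then $\Delta_f(p)=0$ at all of them, except possibly the one exceptional site.

At most one round falls under neither case.

Call a follower $f$ of an unknown's line *regular* in round $r$ if, for some $o_f\in\{0,\pm1\}$, we have $\Delta_f(p)=o_fc_p$ at all sites of this round on the line. Call a follower of a horizontal line regular in every round. Call any other function regular in round $r$ if it touches no site of that round. Each function is irregular in at most $2T$ rounds. An irregular function contributes at most $2G^{-2}$ in absolute value to the average of (8) over a batch.

3\. By Markov's inequality, there is a round $r$ with at most $6TQ/G$ irregular functions and at most $3Q/G$ followers of its horizontal lines. Fix this round. The irregular functions contribute at most $12TQ/G^3<1/2$ to any batch average.

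Give each unknown the value $G^{-2}\sum o_f$, summed over the regular followers of its lines. Averaging (8) over a batch shows that every left side in (7) is at least $1/2$. Adding these inequalities shows the same for (3)–(5). In particular,
$$a\geqslant1/6,\qquad 0<P/z_\emptyset\leqslant2/a\leqslant12.\tag{9}$$

Each register $v$ has a line $y=y_0$ of round $r$ with at most $3Q/(\Lambda G^2)\leqslant K/8$ followers. Summing over these followers, define
$$g_v(x,y)=\sum_f\big(\mathbf 1[f(x,y_0+\tau_ry)>0]-\mathbf 1[f(x,y_0-\tau_ry)>0]\big).$$
This is a signed sum of at most $K/4$ indicators of half-planes.

Let $u$ be a cell met by none of their boundaries, and let $p$ be a site on the chosen line of the condition (6) for $v,u,\varepsilon$. The points $p^\pm$ have the form $(x^\pm,y_0\pm\varepsilon\tau_ry^\pm)$ with $(x^\pm,y^\pm)\in u$. So the followers of the line contribute exactly $\varepsilon g_v(u)$ to (8). Averaging over the batch proves (6) for both signs $\varepsilon$. Together with (5), this gives
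$$\Big|g_v(u)-P^{-1}\sum_\sigma z_{\{v\}}(\sigma)\chi_\sigma(u)\Big|<\eta a.\tag{10}$$

4\. Put $\mu_W=z_W/z_\emptyset$. By (3), (4), and (9), all entries of $\mu_W$ exceed $-2P_0^{-2}$, and its marginal on $W'$ differs from $\mu_{W'}$ by less than $2P_0^{-2}$ in each entry. A view has at most $P_0$ assignments, and $\mu_\emptyset=1$. Hence normalizing the positive part of $\mu_W$ gives a distribution $\nu_W$ with $\|\nu_W-\mu_W\|_1=O(1/P_0)$. These distributions satisfy (i) of Proposition 4.

By (9) and (10), the function $(P/z_\emptyset)g_v-\sum_\sigma\mu_{\{v\}}(\sigma)\chi_\sigma$ is at most $2\eta$ in absolute value on the cells just considered. The remaining squares have total area $O(|\Sigma|H/M)$, and on them the function is $O(K)$. Since $K^2|\Sigma|/M\leqslant\eta^2$, its norm in $L^2(\Pi)$ is $O(\eta\sqrt H)$. Proposition 5 now supplies the lists required in (ii), because $h^{-3/4}=o(\delta)$. By Proposition 4, $\Phi$ is satisfiable. ∎

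The ratio of the two bounds in Theorem 2 is $h/2176$. Both $m$ and $Q$ are at most $h^C$ for an absolute constant $C$, once $N$ is large in terms of $n$. Taking $c=1/(2C)$ gives the first main result.

COROLLARY 1. There is an absolute constant $c>0$ such that, for every fixed $n>1$, it is NP-hard to approximate MASC-GP($n$) within $m^c$. It is also NP-hard to find a separating committee of $O(\mathrm{opt}^{1+c})$ members.

### 3.4. A Nearly Quadratic Gap in Higher Dimensions

Return to an arbitrary fixed $t\geqslant2$, keeping only the notation of Section 3.2. Put
$$k=5(t+1),\qquad\kappa=6t+8,\qquad J=hK,\qquad Q=K^2/h^2,\qquad M=K^8 .$$
Write the points of $\Gamma=(M^{-1}\mathbb Z/\mathbb Z)^\kappa$ as $\omega=(x,p,\theta,s)$. Here $x$ has $k$ coordinates, $p$ has $t+1$ coordinates, and $\theta,s$ are single coordinates. A *table* is a family of unknowns indexed by $\Gamma$. A scalar unknown is a table of which only one entry is used. Let $\operatorname{sq}$ be the 1-periodic function equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$.

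A label will be represented by $J$ square waves. Fourier analysis will show that $Q$ hyperplanes cannot represent more than $K/4$ labels at once.

**Tables.** Write register values in binary. A *partial view* $V$ is a set of bit positions consisting of at most four whole registers and an initial segment, possibly empty or whole, of one more. Every view is a partial view. There are $O(h^{10}\log h)$ partial views, each with at most $k\log h$ bits.

Fix an order of the bits of $V$. Read an assignment $\sigma$ to $V$, or a prefix $\tau$ of one, as a vector in $\{0,\dots,h-1\}^k$. Its bits fill the coordinates in turn, least significant digit first, and the remaining digits are zero.

For a nonempty prefix $\tau$, let $\tau'$ be $\tau$ without its last bit. If that bit has weight $2^\beta$ in coordinate $i$, let $\omega_\tau\in\Gamma$ have $x_i=2^{-\beta-1}$, $\theta=-\tau_i2^{-\beta-1}$, and all other coordinates zero.

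Introduce scalars $a$, $e=e_0,e_1,\dots,e_I$, where $4^I=J$, and $\mu_V(\sigma)$. For every $V$, introduce its own tables $U_\tau$, one for each prefix $\tau$ (including the empty and full ones), and $R_1,\dots,R_{\log J}$. Write $R_0=U_\emptyset$ and $R=R_{\log J}$. Consider the relations
$$\mu_\emptyset=a,\qquad\mu_{V'}(\sigma)=\mu_V(\sigma,0)+\mu_V(\sigma,1),\qquad\mu_W(\sigma)=0,\tag{11}$$
$$2U_\tau(\omega)=U_{\tau'}(\omega)+U_{\tau'}(\omega+\omega_\tau),\qquad U_\sigma(\omega)=\operatorname{sq}(\sigma\cdot x+\theta)\,\mu_V(\sigma),\tag{12}$$
$$U_\emptyset(\omega)=U_\emptyset(x,0,\theta,s),\qquad2R_l(\omega)=R_{l-1}(\omega)+R_{l-1}(x,p,\theta+2^\beta p_i,s).\tag{13}$$
The second relation in (11) is imposed for partial views $V'\subset V$ differing in one bit. The third is imposed for views $W$ and inadmissible $\sigma$. In (13), $l$ enumerates the $\log J$ pairs $(i,\beta)$ with $1\leqslant i\leqslant t+1$ and $0\leqslant\beta<\log h$. We also include the relations $R(\omega)=R(\omega)$, which will compare different representatives of one entry.

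Each relation says that a signed sum $S$ of $j\leqslant4$ entries is zero. Replace it by the two inequalities $(5-j)e\pm S>0$. Add the inequalities
$$4e+\mu_V(\sigma)>0,\qquad e_{i+1}-4e_i>0\quad(0\leqslant i<I),\qquad a-4e_I>0.\tag{14}$$
Every left side is now a signed sum of exactly five entries.

**Tests.** Number the tables. Represent entry $\omega$ of table number $b$ by the $2^\kappa$ points of $M^{-1}\mathbb Z^\kappa\cap[0,2)^\kappa$ congruent to $\omega$, translated by $bM^3$ along the $s$-axis. Take five blocks $\mathbb R^\kappa$. Form a test for every inequality, every choice of representatives of its five terms, and each of the five cyclic assignments of terms to blocks.

Apply Proposition 3 with $\zeta=M^{-2}$, and let $Z$ be the resulting instance. This requires $n\geqslant5(\kappa+1)-1=30t+44$ and takes polynomial time.

**Theorem 3.** *Fix $t\geqslant2$ and $n\geqslant30t+44$. If $\Phi$ is satisfiable, then $\mathrm{opt}(Z)\leqslant h^{t+13}$. Otherwise $\mathrm{opt}(Z)>h^{2t-2}$.*

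*Proof.* 1. Let $\sigma_V$ be the true values under a satisfying assignment. Put $e_i=(4^{i+1}-1)/3$, $a=8J$, and
$$\mu_V(\sigma)=a\,\mathbf 1[\sigma=\sigma_V],\qquad U_\tau=a\,\mathbf 1[\tau\text{ is a prefix of }\sigma_V]\operatorname{sq}(\sigma_V\cdot x+\theta).$$
Define $R_l$ by (13). If $\tau'$ is a prefix of $\sigma_V$, then the shift $\omega_\tau$ changes the phase $\sigma_V\cdot x+\theta$ by $0$ or $1/2$ modulo 1, according to whether $\tau$ is also a prefix. Thus (12) holds. All other relations and (14) hold as well.

There are $O(h^{10}\log^2h)$ nonzero tables. Each is an integer constant of size at most $a$, or a sum of $a$ waves $\operatorname{sq}(\varphi)$ counted with multiplicity. The phases are $\varphi=\sigma_V\cdot x+j\cdot p+\theta$ with $j\in\{0,\dots,h-1\}^{t+1}$. At all representatives,
$$\operatorname{sq}(\varphi)=1+\sum_{i=1}^{4\kappa h}(-1)^i\operatorname{sgn}\Big(\varphi-\frac i2+\frac1{2M}\Big).$$
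So each nonzero table is the vote of $O(Jh)$ affine functions $f$ that do not depend on $s$ and satisfy $1/(2M)\leqslant|f|=O(h)$ at all representatives.

For table number $b$, replace each such $f$ by the two functions $M^2f\pm(s-bM^3)$. Their vote is $2\operatorname{sgn}f$ on this table and zero on all others. Neither vanishes within $\zeta$ of a representative. Using all these functions in each block gives a solution of size $O(h^{t+12}\log^2h)\leqslant h^{t+13}$. Proposition 3(a) applies.

2\. Let $\mathrm{opt}(Z)\leqslant Q=h^{2t-2}$, and take the solution given by Proposition 3(b). To each representative assign the sum of the five votes $g_i$ at its five shifted copies. Adding the five cyclic tests shows that these integers satisfy every inequality, for every choice of representatives.

Give each entry the value of the representative that lies in $[0,1)^\kappa$ before translation. Adding a pair $(5-j)e\pm S>0$ gives $e\geqslant1$, and (14) gives $a>4Je$. Divide all values by $a$. Now every relation holds with error less than $1/J$, and $\mu_V(\sigma)>-1/J$.

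Fix $V$. Use Fourier coefficients on $\Gamma$ normalized as averages. If $\tau$ is a prefix of $\sigma$, the frequency $(\sigma,0,1,0)$ has integer inner product with $\omega_\tau$. By (12), the coefficients of $U_\tau$ and $U_{\tau'}$ at this frequency differ by at most $1/J$. Let $\gamma_\sigma$ be the coefficient at this frequency of the function $\omega\mapsto U_\emptyset(x,0,\theta,s)$. Following the prefixes of $\sigma$, we obtain
$$\gamma_\sigma=c_M\,\mu_V(\sigma)+O(J^{-1}\log h).\tag{15}$$
Here $c_M$ is the first discrete Fourier coefficient of $\operatorname{sq}$, and $|c_M|=2/(M\sin(\pi/M))\geqslant2/\pi$.

By (13), $R$ differs everywhere by $O(J^{-1}\log h)$ from
$$R^*(\omega)=\frac1J\sum_{j\in\{0,\dots,h-1\}^{t+1}}U_\emptyset(x,0,\theta+j\cdot p,s).$$
The coefficient of $R^*$ at each of the $J$ frequencies $(\sigma,j,1,0)$ is exactly $\gamma_\sigma/J$.

3\. Translate the table $R$ back to the origin, and consider $g=a^{-1}(g_1+\dots+g_5)$ as a function on $\mathbb R^\kappa$. Extend $R^*$ to a periodic step function, constant on the cubes of side $1/M$ centred at the grid points.

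Within $[0,3/2]^\kappa$, we have $g-R^*=O(J^{-1}\log h)$ on every cube met by no hyperplane of the solution. The other cubes have total volume $O(Q/M)$, and there $g-R^*=O(Q)$. As $Q^3/M\leqslant J^{-2}$,
$$\|g-R^*\|_{L^2([0,3/2]^\kappa)}=O(J^{-1}\log h).$$

Fix a smooth $w$ supported in $[0,3/2]^\kappa$ whose integer translates sum to 1. Put $[F]_\xi=\int F(u)w(u)\exp(-2\pi\mathrm i\,\xi\cdot u)\,du$. Parseval's identity for the periodization of $(g-R^*)w$ gives
$$\sum_{\xi\in\mathbb Z^\kappa}\big|[g]_\xi-[R^*]_\xi\big|^2=O(J^{-2}\log^2h).\tag{16}$$
For $\xi=(\sigma,j,1,0)$, the number $[R^*]_\xi$ is the Fourier coefficient of the step function. It equals $\gamma_\sigma/J$ times a factor in $[1/2,1]$, since $h/M\to0$.

Say that a nonconstant function $f$ of the solution *hits* such a frequency $\xi$ if $\xi$ is within $h^{1/\kappa}$ of the line $\mathbb R\,\nabla f$. All these frequencies are integer points of $[0,h]^\kappa$, so $f$ hits $O(h^2)$ of them.

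If $f$ does not hit $\xi$, integrate by parts along the component of $\xi$ orthogonal to $\nabla f$. The function $\operatorname{sgn}f$ is constant in this direction, so $[\operatorname{sgn}f]_\xi=O(h^{-C})$ for every fixed $C$. For constant $f$ this coefficient is zero. Thus the sum of $|[g]_\xi|^2$ over the frequencies $(\sigma,j,1,0)$ hit by no function is $O(J^{-2})$.

Let $L_V$ consist of those $\sigma$ for which at least $J/2$ of the frequencies $(\sigma,j,1,0)$ are hit. Then
$$|L_V|=O(Qh^2/J)=O(K/h),$$
so $|L_V|\leqslant K/4$. Every other $\sigma$ has at least $J/2$ frequencies that are not hit. Hence (16) yields $\sum_{\sigma\notin L_V}|\gamma_\sigma|^2=O(J^{-1}\log^2h)$. By (15) and the Cauchy–Schwarz inequality, every set $\mathcal Y$ of at most $K$ assignments satisfies
$$\sum_{\sigma\in\mathcal Y\setminus L_V}|\mu_V(\sigma)|=O(\delta'),\qquad\delta'=h^{-1/2}\log h.\tag{17}$$

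4\. Let $\nu_V$ equal $\max(\mu_V,0)$ on $L_V$ and zero elsewhere. If $V$ is a view, also set $\nu_V$ to zero on inadmissible assignments. Since $K/J=1/h$, (17) shows that $\sum_{\sigma\in\mathcal Y}|\nu_V(\sigma)-\mu_V(\sigma)|=O(\delta')$ whenever $|\mathcal Y|\leqslant K$.

Let $V'\subset V$ differ in one bit. Both $\nu_{V'}$ and the marginal of $\nu_V$ are supported on a common set of at most $K/2$ assignments, which have at most $K$ extensions to $V$. By (11), the two measures are at $\ell_1$ distance $O(\delta')$.

Any view is joined to any of its subviews by $O(\log h)$ such steps, and $\delta'\log h=o(\delta)$. Taking the empty subview shows that every $\nu_W$ has mass $1+o(\delta)$. After normalization, these measures satisfy (i) and (ii) of Proposition 4. Hence $\Phi$ is satisfiable. ∎

COROLLARY 2. For every fixed $n>1$, it is NP-hard to find a separating committee of $O(\mathrm{opt}^{2-840/n})$ members in MASC-GP($n$).

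*Proof.* For $n\leqslant840$ this follows from Corollary 1. Otherwise take $t=\lfloor(n-44)/30\rfloor$ in Theorem 3. Then $t+13>n/30$, and
$$\frac{2t-2}{t+13}=2-\frac{28}{t+13}>2-\frac{840}n.\qquad∎$$

## 4. Approximation Algorithm

The algorithm rounds an optimal weighted vote by the halving method of Matoušek et al. (1993). Discrepancy has been used before to shorten voting classifiers (Grønlund et al., 2019).

Put $y_z=1$ for $z\in A$ and $y_z=-1$ for $z\in B$. The *average vote* of a sequence is its vote divided by its length.

Algorithm 1. **Halving Committee**

1. Construct a family $\mathcal F$ containing, for each of the $O(m^n)$ subsets of $Z$ cut off by a half-space, one affine function that is positive on the subset and negative on the rest of $Z$.
2. By linear programming, find a probability vector $(w_f)_{f\in\mathcal F}$ maximizing $\gamma=\min_{z\in Z}y_z\sum_fw_f\operatorname{sgn}f(z)$.
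3. Let $p$ be the least power of two with $p\geqslant2|\mathcal F|/\gamma$. Form a sequence of length $p$ in which $f$ occurs $\lfloor pw_f\rfloor$ or $\lceil pw_f\rceil$ times.
4. While the current length $p$ exceeds one, apply Proposition 2 to the terms of the sequence and the sets $\{f\colon f(z)>0\}$, $z\in Z$. Keep one term of each pair, so that the average vote at every $z$ changes by $O(p^{-(n+1)/(2n)}\sqrt{\log p})$.
5. Output the shortest separating committee among the sequences obtained and the committee of Theorem 1.

PROPOSITION 6. For fixed $n>1$, Algorithm 1 can be carried out in deterministic polynomial time. It outputs a committee of
$$O\big((\mathrm{opt}^2\log(2\,\mathrm{opt}))^{n/(n+1)}\big)$$
members, and its approximation ratio is $O(m^{1/2-1/(2n)}\sqrt{\log m})$.

*Proof.* 1. The members of a minimum committee can be perturbed so that none vanishes on $Z$. Hence $1/\gamma\leqslant\mathrm{opt}=O(m)$, and the sequence of Step 3 has polynomial length. Its average vote at $z$, multiplied by $y_z$, is at least $\gamma/2$.

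Proposition 2 applies in Step 4 because half-spaces cut off $O(k^n)$ subsets of any $k$ points. Choose one term of each pair at random. The difference between the kept and discarded votes at $z$ is a sum of $O(p^{1-1/n})$ independent symmetric terms $\pm2$. Since $p$ hyperplanes form $O(p^n)$ regions, there are only $O(p^n)$ different such sums. Hoeffding's inequality and the method of conditional expectations give, in polynomial time, a choice for which all of them are $O(\sqrt{p^{1-1/n}\log p})$. Division by $p$ gives the bound required in Step 4.

2\. These bounds grow geometrically as $p$ is halved. The total change on reaching length $p\geqslant2$ is therefore $O(p^{-(n+1)/(2n)}\sqrt{\log p})$. The sequence remains a separating committee while this change is below $\gamma/2$. So one of the separating sequences has length $O(X)$, where $X=(\mathrm{opt}^2\log(2\,\mathrm{opt}))^{n/(n+1)}$.

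The output has $O(\min(X,m))$ members, and
$$\min(X,m)\leqslant X^{\frac{n+1}{2n}}m^{\frac{n-1}{2n}}=O\big(\mathrm{opt}\cdot m^{1/2-1/(2n)}\sqrt{\log m}\big).\qquad∎$$

## 5. Conclusions

Unless $P=NP$, the best polynomial-time approximation ratio for MASC-GP($n$) is $m^{\Theta(1)}$ in every fixed dimension $n>1$.

In terms of the optimum the answer is more precise. Let $\rho(n)$ be the infimum of the exponents $\rho$ for which a committee of $O(\mathrm{opt}^\rho)$ members can be found in polynomial time. If $P\neq NP$, then
$$\max\Big\{1+c,\ 2-\frac{840}n\Big\}\leqslant\rho(n)\leqslant2-\frac2{n+1}.$$
In particular, $\rho(n)=2-\Theta(1/n)$. Table 1 compares the bounds on the ratio.

Table 1. Approximation ratio for MASC-GP($n$), fixed $n>1$

| | Earlier work | This paper |
|---|---|---|
| NP-hard | some constant greater than 1 | $m^c$, and $\mathrm{opt}^{1-840/n}$ |
| Achievable | $O(\sqrt{m\log m})$ | $O(m^{1/2-1/(2n)}\sqrt{\log m})$ |

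The constant $c$ given by the proof is small, and neither it nor the constant 840 has been optimized. The constructed coordinates have polynomial length but not polynomial magnitude, so hardness in the strong sense is not claimed. The exact value of $\rho(n)$ and the best exponent of $m$ remain open.
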